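\documentclass[a4paper,10pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\def\Zset{\mathbb{Z}}
\def\Rset{\mathbb{R}}
\def\epsilon{\varepsilon}
\def\phi{\varphi}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\No}{\mathcal{N}}

\begin{document}

\title{Aggregation of isotropic autoregressive fields:\\ the exact range of the Gaussian approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the normalized sum of $N$ independent isotropic nearest neighbor autoregressive fields on $\Zset^d$ with a nonnegative random coefficient. For an arbitrary law of this coefficient, we give necessary and sufficient conditions for the Gaussian limit to exist and to have long memory. Our main result determines the cubes on which the finite sum approaches this limit in total variation. It assumes that the tail of the coefficient near the unit root is comparable to a power, and that the noise is i.i.d., has a finite fourth moment and satisfies Doeblin's condition. When the limit exists, the distance tends to zero if and only if the volume of the cube is $o(V_N)$, for an explicit sequence $V_N$. It tends to one if the volume is much larger than $V_N$. In the plane, $V_N$ has five regimes, three of which occur under short memory.
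\end{abstract}

\section{Introduction}

Since \cite{robinson78} and \cite{granger80}, sums of autoregressions with random coefficients have served to explain long memory. A spatial version was proposed by \cite{azomahou} and put on a correct footing by \cite{lav11}. It deals with the four nearest neighbor model of \cite{whittle54} on $\Zset^2$, with a coefficient of density $\Phi(x)(\frac14-x)^\alpha$, $\alpha>0$. Under regularity conditions on $\Phi$, Theorem 1 in \cite{lav11} makes two assertions. The normalized sum $Z^{(N)}$ of $N$ copies has a Gaussian limit $Z$, in the sense of finite-dimensional distributions. The spectral density of $Z$ is continuous if $\alpha>1$, and it has a logarithmic or a power singularity if $\alpha=1$ or $\alpha<1$.

Later work on this model has mostly concerned the limit field. \cite{ps16} allow innovations with infinite variance and find the scaling limits of the aggregated field, \cite{lt13} study disaggregation, and \cite{lpps14} give a survey. Results where $N$ and the size of the window grow together are available for AR(1) time series. \cite{ps14} show that the partial sums have three regimes under long memory, and that the relative growth plays no role under short memory. They mention autoregressive fields as a possible extension. Infinite variance is treated in \cite{pss20}, and sample covariances of panels in \cite{lpps19}. These theorems describe particular statistics. They do not tell on which windows the whole finite aggregate may be replaced by its limit, and we know of no earlier answer to this question.

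We answer it in every dimension. Consider first the model of \cite{lav11}. Assume that the noise is i.i.d., has a finite fourth moment, and has a law which dominates a multiple of Lebesgue measure on some interval. Then the total variation distance between $Z^{(N)}$ and $Z$ on an $n\times n$ square tends to $0$ if and only if $n^2=o(V_N)$, and it tends to $1$ if $n^2/V_N\to\infty$, where
\[
\begin{array}{c|ccccc}
 & 0<\alpha<1 & \alpha=1 & 1<\alpha<2 & \alpha=2 & \alpha>2\\ \hline
\rule{0pt}{14pt} V_N & N^{\frac1{1+\alpha}} & \sqrt N\,\log^2N & N^{\frac{2\alpha-1}{1+\alpha}} & N/\sqrt{\log N} & N
\end{array}
\]
Below the threshold, all statistics of the finite aggregate therefore behave as they do for $Z$. The approximation is worst at the border $\alpha=1$ between long and short memory. There is a second transition at $\alpha=2$, inside the short memory range.

We also complete the spectral part of the theorem of \cite{lav11}. All regularity assumptions on the law of the coefficient are removed, and the sufficient conditions are replaced by equivalences. This is a short application of Karamata's theory.

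Section \ref{model} sets up the model. Section \ref{memory} treats the memory of $Z$, and Section \ref{finite} contains the main result, Theorem \ref{th2}. The lemmas are proved in the appendices.

\section{Aggregating nearest neighbor fields on $\Zset^d$}\label{model}

Let $d\ge1$, and let $\theta,\theta_1,\theta_2,\dots$ be i.i.d.\ with values in $[0,\frac1{2d})$. Independently of them, let $\epsilon^{(1)},\epsilon^{(2)},\dots$ be i.i.d.\ copies of a centered white noise on $\Zset^d$ with unit variance. The individual fields are the stationary solutions of
\begin{equation}\label{ar}
X^{(i)}_x-\theta_i\sum_{|y-x|=1}X^{(i)}_y=\epsilon^{(i)}_x,\qquad x\in\Zset^d,
\end{equation}
and their aggregate is $Z^{(N)}=N^{-1/2}\sum_{i\le N}X^{(i)}$. The distance to the unit root is measured by $T=1-2d\theta\in(0,1]$, and $T_i$ is defined likewise.

Integrals in $\lambda$ are taken with respect to the uniform probability on $[-\pi,\pi]^d$, and spectral densities refer to this measure. Put $q(\lambda)=1-\frac1d\sum_k\cos\lambda_k$ and
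\[
f_t=\bigl(t+(1-t)q\bigr)^{-2},\qquad f=Ef_T,\qquad \bar f_N=\frac1N\sum_{i\le N}f_{T_i}.
\]
Then $X^{(i)}=g_{T_i}*\epsilon^{(i)}$, where $g_t$ is the summable sequence with Fourier transform $\sqrt{f_t}$. Given the coefficients, $Z^{(N)}$ has spectral density $\bar f_N$.

The letters $c,C$ denote positive constants which may depend on $d$ and on the laws of $\theta$ and of the noise. We write $a\asymp b$ if $cb\le a\le Cb$. Since $q\asymp|\lambda|^2$,
\begin{equation}\label{F}
f_t(\lambda)\asymp(t+|\lambda|^2)^{-2},\qquad f(\lambda)\asymp F(|\lambda|^2),\qquad\text{where } F(u)=E(T+u)^{-2}.
\end{equation}
Note that $a^{-2}F(u)\le F(au)\le F(u)$ for $a\ge1$. The Schatten norms of a matrix are denoted by $\|\cdot\|_r$, so that $\|\cdot\|_2$ is the Hilbert--Schmidt norm and $\|\cdot\|_\infty$ is the operator norm.

\section{Isotropic long memory for an arbitrary law of the coefficient}\label{memory}

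In this section nothing more is assumed on $T$ or on the noise. The behavior of $f$ is described by the next lemma, proved in Appendix \ref{app1}.

\begin{lem}\label{lem1}
The function $f$ is continuous away from $0$, and $f(\lambda)\to ET^{-2}\in[1,\infty]$ as $\lambda\to0$. Moreover, let $\ell$ be slowly varying at $0$ and let $0<\beta<2$. Then, as $\lambda\to0$ and $t\to0$,
\begin{align}
f(\lambda)\sim\Gamma(1+\beta)\Gamma(2-\beta)\Bigl(\frac{|\lambda|^2}{2d}\Bigr)^{\beta-2}\ell(|\lambda|^2)
&\iff P(T\le t)\sim t^\beta\ell(t),\label{eq1}\\
f(\lambda)\sim\ell(|\lambda|^2)&\iff E[T^{-2};T\ge t]\sim\ell(t).\label{eq2}
\end{align}
\end{lem}

\begin{theo}\label{th1}
The finite-dimensional distributions of $Z^{(N)}$ converge if and only if
\[
ET^{d/2-2}<\infty\quad\text{when } d\le3,\qquad E\log(1/T)<\infty\quad\text{when } d=4,
\]
and they always converge when $d\ge5$. The limit $Z$ is the centered Gaussian field with spectral density $f$. If $ET^{-2}<\infty$, then $f$ is continuous (short memory). Otherwise $f$ diverges at $0$ (long memory), and its power and slowly varying singularities are characterized by \eqref{eq1} and \eqref{eq2}.
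\end{theo}

\begin{proof}
By \eqref{F}, the stated conditions are equivalent to the finiteness of $E(X^{(1)}_0)^2=\int f$. A sum of $N$ i.i.d.\ variables divided by $\sqrt N$ can converge in law only if their second moment is finite. If it is finite, the multivariate central limit theorem applies. The rest is Lemma \ref{lem1}.
\end{proof}

\begin{rem}\label{remlav}
Under the assumptions of \cite{lav11}, $P(T\le t)\sim\Phi(\frac14)(t/4)^{\beta}/\beta$ with $\beta=1+\alpha$. If $\alpha=1$, we also have $E[T^{-2};T\ge t]\sim\frac1{16}\Phi(\frac14)|\log t|$. Theorem 1 of that paper follows, and its H\"older condition on $\Phi$ is not needed.
\end{rem}

\section{Finite aggregates as Gaussian fields}\label{finite}

Let $\Lambda_n=\{1,\dots,n\}^d$, and let $\Delta(N,n)$ be the total variation distance between the laws of $(Z^{(N)}_x)_{x\in\Lambda_n}$ and $(Z_x)_{x\in\Lambda_n}$. It is nondecreasing in $n$. From now on $n=n(N)$, limits are taken as $N\to\infty$, and we make two assumptions.
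\begin{itemize}
\item[(A)] $P(T\le t)\asymp t^\beta$ for $0<t\le1$, where $\beta>\max(0,2-\frac d2)$.
\item[(B)] The $\epsilon^{(i)}_x$ are i.i.d., centered, with unit variance and finite fourth moment. Their law dominates a positive multiple of Lebesgue measure on some interval (Doeblin's condition).
\end{itemize}
Assumption (A) does not require a density. By Theorem \ref{th1}, the restriction on $\beta$ is exactly the condition for $Z$ to exist. Define
\begin{equation}\label{VN}
\rho=2-\frac d2-|\beta-2|,\qquad
V_N=\begin{cases}
N^{1-\rho/\beta}&\text{if }\rho>0,\ \beta\ne2,\\
N^{d/4}\log^2N&\text{if }\rho>0,\ \beta=2,\\
N/\sqrt{\log N}&\text{if }\rho=0,\ \beta\ne2,\\
N&\text{otherwise.}
\end{cases}
\end{equation}
The third line is called the \emph{critical case}.

The field $Z^{(N)}$ differs from $Z$ for two reasons: the noise need not be Gaussian, and $\bar f_N\ne f$. The first is handled by the following tool.

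\begin{lem}\label{lem2}
Let $(\epsilon_j)$ be i.i.d.\ with a law as in (B). Let $(v_j)$ be a countable family in $\Rset^p$ such that $\sum_jv_jv_j^\top=I$. Then
\[
\dtv\Bigl(\sum_j\epsilon_jv_j,\ \No(0,I)\Bigr)\le C\Bigl(\sum_j|v_j|^4\Bigr)^{1/2},
\]
where $C$ depends only on the law of $\epsilon_1$.
\end{lem}

An entropic bound for such sums, under a spectral gap assumption, is Theorem 3 in \cite{bg18}. The proof in Appendix \ref{app2} combines two known techniques: splitting followed by integration by parts, as in \cite{bc16}, and the exchangeable pair expansion of \cite{bonis20}.

Let $\tilde Z^{(N)}$ be the aggregate built from standard Gaussian noises. The next two lemmas are proved in Appendices \ref{app3} and \ref{app4}.

\begin{lem}\label{lem3}
Assume (A) and (B).
\begin{itemize}
\item[(i)] Suppose that $n^d=o(V_N)$ or, in the critical case, only that $n^d\le N(\log N)^{-1/4}$. Then the total variation distance between $Z^{(N)}$ and $\tilde Z^{(N)}$ on $\Lambda_n$ tends to $0$.
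\item[(ii)] If $n^d=o(V_N)$, the total variation distance between $\tilde Z^{(N)}$ and $Z$ on $\Lambda_n$ tends to $0$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem4}
Assume (A) and (B). If $\liminf n^d/V_N>0$, then $\liminf\Delta(N,n)>0$. If $n^d/V_N\to\infty$, then $\Delta(N,n)\to1$. Both statements also hold along subsequences.
\end{lem}

Together with the triangle inequality, Lemmas \ref{lem3} and \ref{lem4} prove the main result.

\begin{theo}\label{th2}
Let $d\ge1$, assume (A) and (B), and let $V_N$ be given by \eqref{VN}. For every sequence $n=n(N)$,
\begin{itemize}
\item $\Delta(N,n)\to0$ if and only if $n^d/V_N\to0$;
\item $\Delta(N,n)\to1$ if $n^d/V_N\to\infty$.
\end{itemize}
\end{theo}

\begin{rem}
By Remark \ref{remlav}, the laws considered in \cite{lav11} satisfy (A) with $\beta=1+\alpha$. For $d=2$ we get $\rho=1-|\alpha-1|$, whence the table of the introduction. For $d=3$ there are two critical values, $\beta=\frac32$ and $\beta=\frac52$. For $d\ge4$, $V_N=N$ whether the memory is long or short.
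\end{rem}

\begin{rem}
The proof shows where the finite aggregate is first detected. If $\rho<0$, a filter of fixed size suffices. If $\rho>0$, one looks at frequencies where $|\lambda|^2$ is about $N^{-1/\beta}$, the order of the smallest $T_i$. In the critical case, about $\log N$ dyadic scales contribute equally and are pooled. The factor $\sqrt{\log N}$ is then the classical detection rate for a signal spread over that many coordinates, see \cite{is03}.
\end{rem}

\begin{rem}
Theorem \ref{th2} does not cover discrete noises. When $n^d\asymp V_N$, it shows that $\Delta(N,n)$ stays away from $0$, but it does not identify a limit.
\end{rem}

\appendix

\section{Proof of Lemma \ref{lem1}}\label{app1}

We have $f_t\le\min(1,q)^{-2}$ and $f_t\le t^{-2}$. The first assertion follows by dominated convergence, or by Fatou's lemma when $ET^{-2}=\infty$. For $q<1$,
\[
(1-q)(t+q)\le t+(1-t)q\le t+q .
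\]
Hence $f(\lambda)\sim F(q(\lambda))\sim F(|\lambda|^2/2d)$, and it remains to study $F$ at $0$.

Let $U$ be the distribution function of a measure on $[0,\infty)$ with finite Laplace transform $\hat U$. Let $\gamma\ge0$ and let $l$ be slowly varying. Karamata's theorem says that $U(x)\sim x^\gamma l(x)$ if and only if $\hat U(1/x)\sim\Gamma(1+\gamma)x^\gamma l(x)$, both for $x\to\infty$ and for $x\to0$ \citep[Theorems 1.7.1 and 1.7.1$'$]{bgt}.

Put $L(s)=Ee^{-sT}$. The right side of \eqref{eq1} is thus equivalent to $L(s)\sim\Gamma(1+\beta)s^{-\beta}\ell(1/s)$. Integrating in one direction, and applying the monotone density theorem to $L(\sqrt{\cdot}\,)$ in the other, this is equivalent to
\[
\int_0^xsL(s)\,ds\sim\frac{\Gamma(1+\beta)}{2-\beta}\,x^{2-\beta}\ell(1/x),\qquad x\to\infty.
\]
As $F(u)=\int_0^\infty e^{-us}sL(s)\,ds$, a second use of Karamata's theorem proves \eqref{eq1}.

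For \eqref{eq2}, take $U(x)=E[T^{-2};1/T\le x]$, so that $F(1/x)=x^2\int(x+y)^{-2}dU(y)$. By the Stieltjes form of the theorem \citep[Theorem 1.7.4]{bgt}, this expression is equivalent to $l(x)$ as $x\to\infty$ if and only if $U(x)$ is. \qed

\section{Proof of Lemma \ref{lem2}}\label{app2}

We may assume that the family is finite. Indeed, the standardized partial sums converge in law, and $\dtv$ is lower semicontinuous. We may also assume that $\kappa=\sum_j|v_j|^4\le1$. The identity $\sum_jv_jv_j^\top=I$ gives
\begin{equation}\label{frame}
\Bigl|\sum_jc_jv_j\Bigr|^2\le\sum_jc_j^2,\qquad
\sum_{j,l}|v_j||v_l|\langle v_j,v_l\rangle^2\le\sum_{j,l}|v_j|^2\langle v_j,v_l\rangle^2=\kappa .
\end{equation}

We use the following criterion. If $b>0$ and $Y,S$ are square integrable random vectors, then
\begin{equation}\label{score}
E[\nabla\phi(Y)-\phi(Y)Y/b]=E[\phi(Y)S]\ \ \forall\phi\in C_c^\infty
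\quad\Longrightarrow\quad \dtv(Y,\No(0,bI))^2\le\tfrac b4E|S|^2 .
\end{equation}
Indeed, the hypothesis says that $Y$ has a weakly differentiable density whose score relative to $\No(0,bI)$ is $-E[S|Y]$. The Gaussian logarithmic Sobolev inequality bounds the relative entropy by $\frac b2E|S|^2$, and Pinsker's inequality concludes.

By Doeblin's condition we can write $\epsilon_j=\xi_j(x_0+\eta_j)+(1-\xi_j)\zeta_j$. Here the three sequences are i.i.d.\ and mutually independent, $\xi_j$ is Bernoulli with a parameter in $(0,1)$, and $\eta_j$ is uniform on some $[-a,a]$. Put
\[
r_j=\epsilon_j-\xi_j\eta_j,\qquad b=E\xi_1\eta_1^2,\qquad Y=\sum_j\xi_j\eta_jv_j,\qquad Y'=\sum_jr_jv_j .
\]
Then $(\eta_j)$ is independent of $(\xi_j,r_j)$, and $Er_j=0$, $Er_j^2=1-b$, $Er_j^4<\infty$.

\paragraph{Step 1: replacing $Y$ by a Gaussian vector.}
Let $\tau_j=(a^2-\eta_j^2)/2$, so that $E\eta_j\psi(\eta_j)=E\tau_j\psi'(\eta_j)$ for smooth $\psi$. Set $\Theta=\sum_j\xi_j\tau_jv_jv_j^\top$ and $D=\Theta-bI$. The matrix $D$ is a sum of independent centered terms, so $E\|D\|_2^2\le C\kappa$. It does not depend on the signs of the $\eta_j$. Averaging over these signs, we get
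\[
E|DY|^2\le a^2E\sum_j|Dv_j|^2=a^2E\|D\|_2^2\le C\kappa .
\]

Let $\chi=\chi_0(\|D\|_2^2)$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ near $0$, and vanishes on $[b^2/4,\infty)$. Where $\chi>0$ we have $\|\Theta^{-1}\|_\infty\le2/b$. Denote by $E_\eta$ the expectation over $(\eta_j)$ alone. Integrate $\eta_j\xi_j\phi(Y)\chi^2\Theta^{-1}v_j$ by parts in $\eta_j$, and sum over $j$. Since $\partial\Theta/\partial\eta_j=-\xi_j\eta_jv_jv_j^\top$, we obtain
\[
E_\eta[\phi(Y)\chi^2\Theta^{-1}Y]=E_\eta[\chi^2\nabla\phi(Y)]+E_\eta\Bigl[\phi(Y)\chi\,\Theta^{-1}\sum_jc_jv_j\Bigr],
\]
where
\[
c_j=\xi_j\tau_j\eta_j\bigl(\chi\,v_j^\top\Theta^{-1}v_j-4\chi_0'(\|D\|_2^2)\,v_j^\top Dv_j\bigr),\qquad |c_j|\le C|v_j|^2 .
\]
This can be rewritten as
\[
E_\eta\bigl[\chi^2(\nabla\phi(Y)-\phi(Y)Y/b)\bigr]=E_\eta[\phi(Y)\chi R],\qquad
R=-\ind_{\chi>0}\,\Theta^{-1}\Bigl(\frac\chi bDY+\sum_jc_jv_j\Bigr).
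\]
By \eqref{frame}, $E|R|^2\le C\kappa$.

Let $z=E_\eta\chi^2$. When $z\ge\frac12$, apply \eqref{score} with $S=R/\chi$ under the probability of density $\chi^2/z$. This probability is within $1-z$ of the original one in total variation. Hence, given $(\xi_j)$, the law of $Y$ is within
\[
2(1-z)+C(E_\eta|R|^2)^{1/2}
\]
of $\No(0,bI)$. The same bound is trivial when $z<\frac12$. Markov's inequality gives $E(1-z)\le C\kappa$. Therefore $\dtv(Y+Y',W)\le C\sqrt\kappa$, where $W=Y'+\sqrt b\,g$ and $g$ is an independent standard Gaussian vector.

\paragraph{Step 2: the vector $W$.}
By Gaussian integration by parts, $E[\nabla\phi(W)-\phi(W)W]=E[\phi(W)S_0]$ with $S_0=(1-b)g/\sqrt b-Y'$. We modify $S_0$ as in Lemma 10 of \cite{bonis20}. Let $(r_j')$ be an independent copy of $(r_j)$, let $E'$ be the expectation over this copy, and put
\[
d_j=r_j'-r_j,\qquad z_j=d_jv_j\ind_{|d_jv_j|\le1},\qquad
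\mathcal E_j=\exp\Bigl(\frac{\langle z_j,g\rangle}{\sqrt b}-\frac{|z_j|^2}{2b}\Bigr).
\]
Translating $g$, and then exchanging $r_j$ and $r_j'$, we find
\[
E[z_j(1+\mathcal E_j)\phi(W)]=E[z_j(\phi(W)+\phi(W+z_j))]=0 .
\]
So $S_0$ may be replaced by $S=S_0-\frac12\sum_jE'[z_j(1+\mathcal E_j)]$. Write $Q_k=\sum_jE'z_j^{\otimes k}$. The expansion of $\mathcal E_j$ in Hermite polynomials of $g$ yields
\[
E|S|^2=E|Y'+Q_1|^2+\frac1bE\|(1-b)I-\tfrac12Q_2\|_2^2+\sum_{k\ge3}\frac{E\|Q_k\|_2^2}{4b^{k-1}(k-1)!},
\]
where tensors carry the Euclidean norm.

The vector $Y'+Q_1=-\sum_jv_jE'[d_j\ind_{|d_jv_j|>1}]$ has independent centered terms. Its second moment is at most $\sum_j|v_j|^4Ed_j^4\le C\kappa$. For $k\ge2$, independence and $|z_j|\le1$ give
\[
E\|Q_k-EQ_k\|_2^2\le\sum_jE|z_j|^4\le C\kappa .
\]
Next, $(1-b)I-\frac12EQ_2=\sum_j\gamma_jv_jv_j^\top$ with $\gamma_j=\frac12E[d_j^2;|d_jv_j|>1]\le C|v_j|$. Its squared norm is at most $C\kappa$ by \eqref{frame}. Finally, let $(\tilde z_l)$ be an independent copy of $(z_l)$. For $k\ge3$,
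\[
\|EQ_k\|_2^2=\sum_{j,l}E\langle z_j,\tilde z_l\rangle^k\le(E|d_1|^3)^2\sum_{j,l}|\langle v_j,v_l\rangle|^3\le C\kappa,
\]
again by \eqref{frame}. These constants do not depend on $k$. Thus $E|S|^2\le C\kappa$, and \eqref{score} gives $\dtv(W,\No(0,I))\le C\sqrt\kappa$. \qed

\section{Proof of Lemma \ref{lem3}}\label{app3}

\paragraph{Step 1: moments.}
Let $u$ range over $(0,d\pi^2+1]$. By (A) and an integration by parts, $E(T+u)^{-r}$ is of order $u^{\beta-r}$, $\log(e+1/u)$ or $1$, according as $\beta<r$, $\beta=r$ or $\beta>r$. Put
\[
t_N=N^{-1/\beta},\qquad G(u)=E(T+u)^{-4},\qquad w=G/F^2 .
\]
If $\beta\ge4$, then $\rho<0$ and $w(u)\le C\log(e+1/u)$. If $\beta<4$, then
\begin{equation}\label{w}
u^{d/2}w(u)\asymp u^{-\rho}\quad(\beta\ne2),\qquad
u^{d/2}w(u)\asymp u^{-\rho}\log^{-2}(e+1/u)\quad(\beta=2).
\end{equation}

\paragraph{Step 2: covariance matrices.}
For a real even integrable function $\phi$, let $\Sigma(\phi)$ be the matrix with entries $\int e^{i\langle x-y,\lambda\rangle}\phi$, $x,y\in\Lambda_n$. Put $M(h)=\Sigma(f)^{-1/2}\Sigma(hf)\Sigma(f)^{-1/2}$. We claim that there is a measure $\nu$, independent of $h$, such that
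\begin{equation}\label{toep}
\|M(h)\|_r^r\le\int|h|^rd\nu\quad(r\ge1),\qquad
\frac{d\nu}{d\lambda}\le Cn^d\max\bigl(1,(n|\lambda|)^{-\gamma}\bigr).
\end{equation}
Here $\gamma=4-2\beta$, $\frac12$ or $0$, according as $\beta<2$, $\beta=2$ or $\beta>2$. In all cases $\gamma<d$.

The proof is the standard argument with Christoffel functions. The eigenvalues of $M(h)$ are the numbers $\int h|P_j|^2f$, for a suitable $L^2(f)$-orthonormal basis $(P_j)$ of the trigonometric polynomials with frequencies in $\Lambda_n$. Jensen's inequality gives the first bound with $d\nu=Kf\,d\lambda$, where
\[
K(\lambda)=\sum_j|P_j(\lambda)|^2=\sup_P\frac{|P(\lambda)|^2}{\int|P|^2f}
\]
and the supremum runs over these polynomials. Choose $\chi\in C_c^\infty(\Rset^d)$ equal to $1$ on $[0,1]^d$, and let $U(\lambda)=\sum_x\chi(x/n)e^{i\langle x,\lambda\rangle}$. Then $P=P*U$, and Poisson summation gives $|U(\xi)|\le Cn^d(1+n|\xi|)^{-d-2}$ on $[-\pi,\pi]^d$. Since $|\lambda-\xi|^2\le(|\lambda|^2+n^{-2})(1+n^2|\xi|^2)$, we have
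\[
f(\lambda-\xi)\ge c(1+n|\xi|)^{-4}F(|\lambda|^2+n^{-2}).
\]
By the Cauchy--Schwarz inequality,
\[
K(\lambda)\le\int\frac{|U(\xi)|^2}{f(\lambda-\xi)}\,d\xi\le\frac{Cn^d}{F(|\lambda|^2+n^{-2})}.
\]
The estimates of $F$ in Step 1 now give \eqref{toep}.

Let $A=M(\bar f_N/f-1)$. On $\Lambda_n$,
\[
\Sigma(f)^{-1/2}Z^{(N)}=\sum_{i\le N}\sum_{y\in\Zset^d}\epsilon_y^{(i)}e_{i,y},\qquad
e_{i,y}=N^{-1/2}\Sigma(f)^{-1/2}\bigl(g_{T_i}(x-y)\bigr)_{x\in\Lambda_n}.
\]
Moreover $\sum_ye_{i,y}e_{i,y}^\top=N^{-1}M(f_{T_i}/f)$, and the sum of these matrices over $i$ is $I+A$. Apply Lemma \ref{lem2}, conditionally on the $T_i$, to the vectors $(I+A)^{-1/2}e_{i,y}$. We see that (i) holds as soon as
\begin{equation}\label{goal}
\|A\|_\infty\to0\quad\text{and}\quad\kappa:=\sum_{i,y}|e_{i,y}|^4\to0\quad\text{in probability.}
\end{equation}
We also recall that, by Pinsker's inequality,
\begin{equation}\label{gauss}
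\dtv\bigl(\No(0,I+A),\No(0,I+A')\bigr)\le C\|A-A'\|_2\qquad\text{if }\|A\|_\infty,\|A'\|_\infty\le\tfrac12 .
\end{equation}

\paragraph{Step 3: truncation.}
Fix $\eta\in(0,1)$. The event $\Omega_\eta=\{\min_iT_i>\eta t_N\}$ has probability at least $1-C\eta^\beta$. Define
\[
\Psi=f^{-2}\Bigl(N^{-1}E[f_T^2;T>\eta t_N]+E[f_T;T\le\eta t_N]^2\Bigr).
\]
The bias and the variance of $N^{-1}\sum_if_{T_i}\ind_{T_i>\eta t_N}$ give the first of the bounds
\begin{equation}\label{trunc}
E\bigl[(\bar f_N/f-1)^2;\Omega_\eta\bigr]\le\Psi,\qquad
E\Bigl[N^{-2}\sum_i(f_{T_i}/f)^2;\Omega_\eta\Bigr]\le\Psi,
\end{equation}
and the second is immediate. We claim that, with $u=|\lambda|^2$,
\begin{equation}\label{Psi}
\Psi(\lambda)\le C_\eta N^{-1}w(u\vee t_N)\bigl(1+\log_+(t_N/u)\bigr)^2 .
\end{equation}
For $u\ge t_N$, this follows from $E[f_T;T\le t_N]\le C/(Nu^2)$ and $G(u)\ge c/(Nu^4)$. For $u<t_N$, we have $f\ge cF(t_N)$, $E[f_T^2;T>\eta t_N]\le C_\eta G(t_N)$, and
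\[
\frac{E[f_T;T\le t_N]}f\le C\frac{t_N^{\beta-2}}{F(t_N)}\bigl(1+\log(t_N/u)\bigr).
\]
If $\beta<2$, the last bound holds because its left side is at most $1$. If $\beta\ge2$, it comes from a dyadic decomposition of the range of $T$. Since $t_N^{2\beta-4}\le CG(t_N)/N$, \eqref{Psi} is proved.

Under the hypothesis of (i), and uniformly in the Borel set $B$,
\begin{equation}\label{low}
\int_B\Psi\,d\nu\le Cn^d\int_B\Psi+o(1).
\end{equation}
This is clear if $\beta>2$. Otherwise, by \eqref{toep}, we must check that $\int_{|\xi|\le1}\Psi(\xi/n)|\xi|^{-\gamma}d\xi\to0$.

If $\beta<2$, then $n^2t_N\to0$. Indeed, $V_N=t_N^{-d/2}$ when $\rho>0$, while $n^d=o(N)$ and $N\le t_N^{-d/2}$ when $\rho\le0$. As $w(u\vee t_N)/N\asymp\min(1,(t_N/u)^\beta)$, dominated convergence applies. If $\beta=2$, then $n^2t_N\le C\log^4N$ and $w(u\vee t_N)/N\le C/\log^2N$. Hence
\[
\Psi(\xi/n)\le C_\eta\bigl(\log\log N+\log(1/|\xi|)\bigr)^2/\log^2N,
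\]
which suffices.

\paragraph{Step 4: the noncritical cases.}
By \eqref{Psi} and Step 1,
\[
\int\Psi\le\frac{C_\eta}N\Bigl(t_N^{d/2}w(t_N)+\int_{t_N}^{d\pi^2}u^{d/2}w(u)\frac{du}u\Bigr)\le\frac{C_\eta}{V_N}.
\]
This includes the case $d=4$, $\beta=2$, where the logarithm in \eqref{w} makes the integral bounded. So $\int\Psi\,d\nu\to0$ for each $\eta$. Now
\[
\kappa\le\sum_i\Bigl\|\sum_ye_{i,y}e_{i,y}^\top\Bigr\|_2^2=N^{-2}\sum_i\|M(f_{T_i}/f)\|_2^2 .
\]
By \eqref{toep} and \eqref{trunc}, $E[\|A\|_2^2+\kappa;\Omega_\eta]\to0$. Since $\eta$ is arbitrary, $\|A\|_2$ and $\kappa$ tend to $0$ in probability. This proves (i) by \eqref{goal}, and (ii) by \eqref{gauss}.

\paragraph{Step 5: part (i) in the critical case.}
Here either $\beta=d/2<2$ or $\beta=4-d/2>2$. Put $\delta=n^d/N$. Enlarging $n$ if necessary, we may assume that $1/\log N\le\delta\le(\log N)^{-1/4}$. We have
\begin{equation}\label{kernel}
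k(\lambda,\lambda'):=\frac{E[f_T(\lambda)f_T(\lambda')]}{f(\lambda)f(\lambda')}\le C(|\lambda|\vee|\lambda'|)^{-d}.
\end{equation}
To see this, let $u=|\lambda|^2\vee|\lambda'|^2$. If $\beta=d/2$, then $k\le C/(u^2F(u))\le Cu^{-\beta}$. If $\beta=4-d/2$, then $k\le CE[T^{-2}(T+u)^{-2}]\le Cu^{\beta-4}$.

Let $\tau_N=(\log N/N)^{1/\beta}$ and $D=\{|\lambda|^2>\tau_N\}$. With $h=\bar f_N/f-1$, write $A=A_0+A_1$, where $A_1=M(h\ind_D)$. By \eqref{Psi} and \eqref{low},
\[
\int_{D^c}\Psi\,d\nu\le C_\eta\delta\log\log N+o(1)\to0 .
\]
Hence $\|A_0\|_2\to0$ in probability.

On $D$ the density of $\nu$ is at most $Cn^d$. Indeed, either $\gamma=0$, or $\beta=d/2$ and $n^2\tau_N\ge1$. Still on $D$,
\begin{equation}\label{sup}
f_T/f\le C|\lambda|^{-2(\beta\wedge2)}\le CN/\log N .
\end{equation}
As $Ef_T/f=1$, it follows that $Eh^2\le C/\log N$, and then that
\[
Eh^4\le3(Eh^2)^2+C(\log N)^{-2}Eh^2\le CEh^2/\log N .
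\]
Also $Eh^2\le C|\lambda|^{-d}/N$ by \eqref{kernel}. So \eqref{toep} gives
\begin{equation}\label{A1}
E\|A_1\|_2^2\le C\delta\log N,\qquad E\|A_1\|_4^4\le C\delta .
\end{equation}
In particular $\|A\|_\infty\to0$ in probability.

It remains to bound $\kappa$. For a polynomial $P$ as in Step 2, the Cauchy--Schwarz inequality gives $(\int|P|\sqrt{f_t})^2\le\int|P|^2f\int f_t/f$. By duality, $|e_{i,y}|^2\le N^{-1}\int f_{T_i}/f$. On the other hand, $\sum_y|e_{i,y}|^2\le N^{-1}\int(f_{T_i}/f)\,d\nu$ by \eqref{toep} with $r=1$. Therefore
\[
E\kappa\le\frac1N\iint k(\lambda,\lambda')\,d\lambda\,d\nu(\lambda')
\le\frac CN\int\bigl(1+\log_+(1/|\lambda'|)\bigr)d\nu(\lambda')\le C\delta .
\]
This proves \eqref{goal}.

\paragraph{Step 6: part (ii) in the critical case.}
Now $\delta\sqrt{\log N}\to0$. The bound \eqref{A1} does not make $\|A_1\|_2$ small, so we average over the coefficients before comparing the laws. This is the truncated second moment method, see \cite{is03}. By \eqref{A1}, the event
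\[
\mathcal G=\bigl\{\|A_1\|_4^4\le\sqrt\delta,\ \|A_1\|_2^2\le\sqrt{\log N}\bigr\}
\]
has probability tending to $1$. Let $L_{A_1}$ be the density of $\No(0,I+A_1)$ with respect to $\mu=\No(0,I)$, and let $L=E[L_{A_1}\ind_{\mathcal G}]$. In view of \eqref{gauss} and of $\|A_0\|_2\to0$, it suffices to show that $L\to1$ in $L^2(\mu)$. Since $\int L\,d\mu\to1$, we only need $\limsup\int L^2d\mu\le1$.

Let $(A_1',\mathcal G')$ be an independent copy of $(A_1,\mathcal G)$. On $\mathcal G\cap\mathcal G'$ we have $\|A_1A_1'\|_2^2\le\sqrt\delta$. A Gaussian integration and the power series of the logarithm give
\[
\int L_{A_1}L_{A_1'}\,d\mu=\det(I-A_1A_1')^{-1/2}\le\exp\bigl(\tfrac12\tr(A_1A_1')+C\sqrt\delta\bigr).
\]
Fix a realization of $A_1'$ on $\mathcal G'$. By \eqref{toep}, the linear form $\phi\mapsto\tr(M(\phi\ind_D)A_1')$ on the even functions of $L^2(D)$ is represented by some $\psi$ with $\int_D\psi^2\le Cn^d\sqrt{\log N}$. Thus $\tr(A_1A_1')=\sum_iY_i$, where the variables $Y_i=N^{-1}\int_D(f_{T_i}/f-1)\psi$ are i.i.d.\ and centered. Since $d/2-2(\beta\wedge2)=-\beta$, \eqref{sup} gives
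\[
Y_i^2\le CN^{-2}\tau_N^{-\beta}\int_D\psi^2\le C\delta/\sqrt{\log N},
\]
which is at most $1$ for large $N$. The kernel $(|\lambda|\vee|\lambda'|)^{-d}$ defines a bounded operator on $L^2(\Rset^d)$, by Schur's test with the function $|\lambda|^{-d/2}$. So \eqref{kernel} yields
\[
\sum_iEY_i^2\le\frac1N\iint_{D\times D} k(\lambda,\lambda')|\psi(\lambda)\psi(\lambda')|\,d\lambda\,d\lambda'\le C\delta\sqrt{\log N}\to0 .
\]
A centered variable with $|Y|\le1$ satisfies $Ee^{Y/2}\le e^{EY^2}$. Hence $\int L^2d\mu\le1+o(1)$. \qed

\section{Proof of Lemma \ref{lem4}}\label{app4}

We keep the notation $t_N$ and $w$ of Appendix \ref{app3}. Everything below applies along any subsequence.

\paragraph{Step 1: the energy at scale $m$.}
For an integer $m\ge1$, consider the real filter with transfer function
\[
m^2q(\lambda)\prod_{j=1}^d\Bigl(\frac1m\sum_{l=0}^{m-1}e^{il\lambda_j}\Bigr)^{d+2}.
\]
It is supported in $[-Cm,Cm]^d$. Its squared gain is at most $C(m|\lambda|)^4(1+m|\lambda|)^{-2d-4}$, and at least $c$ when $\frac12\le m|\lambda|\le1$. By \eqref{F}, the product of the squared gain and $f_t$ is at most $C(t+m^{-2})^{-2}(1+m|\lambda|)^{-2d}$. Its integral is therefore of order $m^{-d}(t+m^{-2})^{-2}$.

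Let $a_m$ be the multiple of this filter whose squared gain $\omega_m$ satisfies $\int\omega_mf=1$, and put $h_m(t)=\int\omega_mf_t$. We have shown that
\begin{equation}\label{hm}
Eh_m(T)=1,\qquad h_m(t)\asymp\frac{(t+m^{-2})^{-2}}{F(m^{-2})},\qquad \omega_mf_t\le Cm^dh_m(t).
\end{equation}
By (A) and \eqref{hm}, $h_m(T)$ is nondegenerate for all $m$ at least some $m_0$. If $\beta<4$, then $Eh_m(T)^2\asymp w(m^{-2})\to\infty$. In that case we choose $m_0$ so that $\Var h_m(T)\asymp w(m^{-2})$ for $m\ge m_0$.

Let $\Lambda'$ be a central subcube of $\Lambda_n$ of side $\lceil n/2\rceil$. There is $c_0>0$ such that, for $m\le c_0n$, the statistic
\[
W_m(z)=\Bigl(\frac nm\Bigr)^{d/2}\Bigl(\frac1{|\Lambda'|}\sum_{x\in\Lambda'}(a_m*z)_x^2-1\Bigr)
\]
depends only on the restriction of $z$ to $\Lambda_n$. Given the $T_i$, it is a quadratic function of the noise variables, which we index by $j=(i,y)$:
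\begin{equation}\label{dec}
W_m(Z^{(N)})=s_m+\sum_{j\ne l}B_{jl}\epsilon_j\epsilon_l+\sum_jB_{jj}(\epsilon_j^2-1).
\end{equation}
Here $s_m=(n/m)^{d/2}(H_m-1)$ and $H_m=N^{-1}\sum_ih_m(T_i)$. The nonnegative matrix $B$ has the same nonzero eigenvalues as $(n/m)^{d/2}|\Lambda'|^{-1}(r(x-y))_{x,y\in\Lambda'}$, where $r$ is the sequence of Fourier coefficients of $\omega_m\bar f_N$. By Parseval's identity and \eqref{hm},
\begin{equation}\label{B}
\|B\|_2^2=\frac{(n/m)^d}{|\Lambda'|^2}\sum_{x,y\in\Lambda'}r(x-y)^2\le CH_m^2,\qquad
\|B\|_\infty\le C(m/n)^{d/2}H_m .
\end{equation}
For fixed $i$, the diagonal entries of $B$ sum over $y$ to $(n/m)^{d/2}h_m(T_i)/N$. Each of them is at most this sum divided by $|\Lambda'|$. Hence
\begin{equation}\label{diag}
E\sum_jB_{jj}^2\le Cm^{-d}Eh_m(T)^2/N .
\end{equation}
Similarly, $W_m(Z)$ is a centered Gaussian quadratic form. Its matrix $B^0$ satisfies \eqref{B} with $f$ in place of $\bar f_N$ and $1$ in place of $H_m$. In particular $W_m(Z)$ is bounded in $L^4$.

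\paragraph{Step 2: the noncritical cases.}
Assume that $n^d\ge cV_N$, and put $\sigma^2=Es_m^2=(n/m)^d\Var h_m(T)/N$.

If $\rho\le0$, take $m=m_0$. Then $\sigma^2\asymp n^d/V_N$, and the $N$ centered summands of $s_m$ are bounded by $C\sigma/\sqrt N$.

If $\rho>0$, take $m=\lfloor t_N^{-1/2}/K\rfloor$ with $K_0\le K\le\log N$. One checks on \eqref{VN} that $V_N\ge t_N^{-d/2}$, so $m\le c_0n$ if the constant $K_0$ is large. By \eqref{w} and \eqref{hm},
\[
\sigma^2\asymp K^{-2\rho}n^d/V_N,\qquad \sup_th_m(t)^2\le CNK^{-2\beta}\Var h_m(T).
\]
So the summands of $s_m$ are bounded by $C\sigma K^{-\beta}$. Since $\Var h_m(T)\le\sup h_m$, the second bound also gives $\Var H_m\le C$.

With either choice, $Es_m^4\le C\sigma^4$, and thus $EH_m^4\le C$. Two applications of Burkholder's inequality bound the conditional fourth moment of the middle term of \eqref{dec} by $C\|B\|_2^4$. This term is therefore bounded in $L^4$. By \eqref{B} and \eqref{diag}, the second moment of the last term is at most $C\min(1,\sigma^2n^{-d})$.

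Suppose that $n^d/V_N\to\infty$. Then $\sigma\to\infty$, provided that we let $K\to\infty$ slowly enough when $\rho>0$. Lindeberg's theorem shows that $s_m/\sigma$ converges in law to $\No(0,1)$. Hence $|W_m(Z^{(N)})|\to\infty$ in probability. As $W_m(Z)$ is tight, $\Delta(N,n)\to1$.

Suppose only that $n^d\ge cV_N$. Decreasing $n$, we may assume that $n^d\asymp V_N$, and we take $K=K_0$ when $\rho>0$. Then $\sigma\asymp1$. In \eqref{dec}, the first two terms are bounded in $L^4$ and the third tends to $0$ in $L^2$. So the variables $W_m(Z^{(N)})^2$ are uniformly integrable, as are the $W_m(Z)^2$. If $\Delta(N,n)$ tended to $0$ along a subsequence, so would the difference of their expectations. But by \eqref{B}, $\|B\|_2^2$ is a convex function of $\bar f_N$, and $E\bar f_N=f$. Jensen's inequality gives
\[
EW_m(Z^{(N)})^2=\sigma^2+2E\|B\|_2^2+o(1)\ge\sigma^2+2\|B^0\|_2^2+o(1)=\sigma^2+EW_m(Z)^2+o(1).
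\]
Therefore $\liminf\Delta(N,n)>0$.

\paragraph{Step 3: the critical case.}
Let $\delta=n^d/N\ge c/\sqrt{\log N}$. Decreasing $n$, we may assume that $\delta\le(\log N)^{-1/4}$. This can be done so as to preserve the condition $\delta\sqrt{\log N}\to\infty$ when it holds. By Lemma \ref{lem3}(i), we may replace $Z^{(N)}$ by $\tilde Z^{(N)}$.

Let $m$ range over the powers of $2$ in $[m_0,N^{1/(20d)}]$. There are $J\asymp\log N$ of them. We collect the $W_m$ and the $s_m$ into vectors $W$ and $s$ of $\Rset^J$.

Realize $\tilde Z^{(N)}$ and $Z$ by applying the transfer functions $\sqrt{\bar f_N}$ and $\sqrt f$ to one Gaussian white noise, independent of the $T_i$. Write
\[
W(\tilde Z^{(N)})=W(Z)+s+R .
\]
Given the $T_i$, $R_m$ is the centered version of $(n/m)^{d/2}|\Lambda'|^{-1}\sum_{x\in\Lambda'}U^-_xU^+_x$, where $U^\pm=a_m*(\tilde Z^{(N)}\pm Z)$. The spectral densities $\phi_\pm$ of these two fields satisfy $\phi_-\le\omega_m|\bar f_N-f|$ and $\phi_+\le2\omega_m(\bar f_N+f)$. By Wick's formula and Parseval's identity, the conditional variance of $R_m$ is at most $Cm^{-d}(\int\phi_-^2\int\phi_+^2)^{1/2}$. Since $Eh_m(T)^2\asymp m^d$, \eqref{hm} gives
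\[
E\int\phi_-^2\le Cm^{2d}/N,\qquad E\int\phi_+^2\le Cm^d .
\]
Hence $ER_m^2\le C(m^d/N)^{1/2}\le CN^{-1/3}$.

We next estimate covariances. We have $Es_m^2\asymp\delta$. For $m\le m'$, \eqref{kernel} and \eqref{hm} give
\[
|\Cov(s_m,s_{m'})|\le C\delta\,(m/m')^{d/2}.
\]
Wick's formula and \eqref{hm} give
\[
0\le\Cov\bigl(W_m(Z),W_{m'}(Z)\bigr)\le C(mm')^{-d/2}\int\omega_m\omega_{m'}f^2\le C(m/m')^{d/2}.
\]
All joint cumulants of order four of the coordinates of $s$ are $O(N^{-1/5})$, because $h_m\le Cm^4$ and $n^d\le N$. The same holds for $W(Z)$. Indeed, such a cumulant is a fixed linear combination of traces of products of four matrices $B^0$. By \eqref{B} and H\"older's inequality, these traces are $O(\max_m(m/n)^d)$.

For centered variables, $\Cov(X^2,Y^2)=2\Cov(X,Y)^2+\operatorname{cum}(X,X,Y,Y)$. Since the scales are dyadic, and since $s$ is independent of $W(Z)$, we conclude that
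\[
\Var|W(Z)|^2\le CJ,\qquad \Var|s|^2\le C\delta^2J+o(1),\qquad E\langle W(Z),s\rangle^2\le CE|s|^2\le C\delta J .
\]
Consider the statistic $S(z)=J^{-1/2}\bigl(|W(z)|^2-E|W(Z)|^2\bigr)$. As $\delta\to0$, the preceding bounds show that $S(Z)$ is tight and that
\[
S(\tilde Z^{(N)})=S(Z)+\mu_N+o_P(1),\qquad \mu_N=J^{-1/2}E|s|^2\asymp\delta\sqrt{\log N}.
\]
If $\mu_N\to\infty$, then $\Delta(N,n)\to1$. If $\mu_N$ is bounded along a subsequence, extract a further one along which $\mu_N\to\mu_\infty>0$ and $S(Z)$ converges in law. The two limit laws of $S$ differ by the translation $\mu_\infty$, so they are distinct. Thus $\Delta(N,n)$ cannot tend to $0$ along any subsequence. \qed

\end{document}
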